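# Symmetrization of Differentiable Functions at Polynomial Cost: A Local Polynomial Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct linear operators that make an arbitrary function exactly equivariant under a compact group, leave equivariant functions unchanged, and preserve $k$ continuous derivatives. The function is accessed only through its values. For every closed subgroup of $O(N)$ and every fixed $k$, it suffices to use $O(N^{k+4})$ values per output dimension at each input, with a constant independent of the group. For permutation groups we give an explicit operator that uses $O(N^{k+2})$ values and has polynomially bounded norm. For sets of points it runs in polynomial time. Earlier weighted frames for sets were shown to preserve continuity only. We prove that this restriction is inherent: a scheme that evaluates the function only at reorderings of $n$ input points needs all $n!$ of them to preserve one derivative. We also prove a lower bound for unrestricted evaluations, which shows that the worst-case cost in dimension $N$ is $N^{\Theta(k)}$ for $k\ge2$.

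**Keywords:** Equivariant learning, Frame averaging, Canonicalization, Local polynomial approximation, Query complexity

## 1 Introduction

It is difficult to impose an exact symmetry on a general-purpose model without damaging its derivatives. One obstacle is cost. Averaging over the group preserves every order of smoothness, but it takes $n!$ evaluations for a set of $n$ points, and infinitely many for a continuous group. Another obstacle is regularity. Sorting the points takes one evaluation, but it creates kinks for points on a line and jumps for points in the plane. These defects matter whenever the model is differentiated in its input, for instance to obtain forces from an energy.

One line of work builds the symmetry into the architecture. Deep Sets [20] is a standard example, and Schwarz's theorem [16] expresses every $C^\infty$ invariant of a compact linear group through polynomial invariants. However, such constructions do not symmetrize a given network, as is required for pre-trained models [21]. Hutter [9] lists exact symmetry, fast evaluation and differentiability among the requirements for a useful representation. He also observes that the average over all permutations preserves differentiability but is hard to compute.

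A second line of work replaces the group by a few transformations that depend on the input. It includes frame averaging [15] and learned canonicalization [10]. These methods apply to any network, but their output can be discontinuous.

The work closest to ours is that of Dym, Lawrence and Siegel [4], who study linear projections onto equivariant functions. They prove that an unweighted frame for $n$ points in $\mathbb R^d$, $d\ge2$, needs $n!$ permutations to preserve continuity. They then construct continuity-preserving *weighted* frames, of size at most $n^{2(d-1)}$ in this case, and also treat rotations. Later papers give continuous antisymmetrization [5], continuous network-dependent canonicalization [12], and approximation rates [17]. Pozdnyakov and Ceriotti [14] use smoothly weighted coordinate systems for rotations of atomic environments. These results leave open whether a projection of polynomial cost can preserve differentiability. To our knowledge, no bound below $n!$ was available even for one derivative of a permutation-invariant function.

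We answer this question by allowing evaluations off the orbit of the input. We write the group average as a cheap weighted frame plus a telescoping sum of differences between local averages. Each difference is expensive, but it depends on the function only in two small balls. We may therefore replace the function by a polynomial in each ball. The polynomials are fitted to the function's violations of symmetry, so they vanish when the function is already equivariant.

Several tools are classical. The decomposition into scales follows Whitney [19], and the local coordinates are a quantitative form of the slice theorem [3]. The error analysis combines polynomial reproduction with coefficient bounds that do not depend on the scale. This technique is used for moving least squares by Levin [11], and in moving coordinate systems by Sober, Aizenbud and Levin [18]. Linear operators that use few data values at each point also appear in Fefferman's work on interpolation [6].

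Our main result is Theorem 3.4: for every compact linear group, $k$ derivatives can be preserved with polynomially many evaluations. Theorem 3.6 gives an explicit and polynomially bounded operator for every permutation group, which covers sets, graphs and hypergraphs. For $30$ points in $\mathbb R^3$ and $k=1$, it uses fewer than $1.5\cdot10^6$ evaluations. By Theorem 4.1, every weighted frame for this task needs $30!>2\cdot10^{32}$. Theorem 4.3 shows that the exponent in our bounds must grow linearly with $k$.

Section 2 defines the problem and develops local coordinates around an orbit. Section 3 contains the two constructions and an algorithm. Section 4 examines sets of points and proves the lower bounds.

## 2 Preliminaries – the symmetrization framework

### 2.1 Symmetrizers and Their Cost

**Standing Assumptions**

1. $V=\mathbb R^N$, and $G$ is a closed subgroup of $O(N)$ with Lie algebra $\mathfrak g$.
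2. $W$ is a finite-dimensional Euclidean space, and $\rho:G\to O(W)$ is a continuous, hence smooth, representation.
3. $k\ge1$ is an integer.

For $f:V\to W$ put $(g\cdot f)(x)=\rho(g)f(g^{-1}x)$. We call $f$ *equivariant* if $g\cdot f=f$ for all $g\in G$. Invariance is the case $W=\mathbb R$, $\rho=1$.

We write $G_x$ for the stabilizer of $x$, $V^H$ for the subspace fixed by a subgroup $H$, and $B(x,r)$ for an open ball. Matrices carry the Frobenius norm, and integrals over groups use Haar probability measure. Until the end of Section 3.1, constants may depend on $G$, $\rho$, $k$ and the order of a derivative. They never depend on the points or functions considered.

**Definition 1 (Symmetrizer).** A *$C^k$-symmetrizer of cost at most $s$* is an operator

$$Pf(x)=\sum_{i=1}^sA_i(x)f(y_i(x)),\qquad A_i(x)\in\operatorname{End}(W),\quad y_i(x)\in V,$$

where $A_i$ and $y_i$ do not depend on $f$, such that for every $f\in C^k(V,W)$:

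1. $Pf$ is equivariant and belongs to $C^k(V,W)$;
2. $Pf=f$ if $f$ is equivariant.

It is *on-orbit* if $y_i(x)\in Gx$ for all $i$ and $x$.

**Remark 2.1.** No regularity is required of $A_i$ or $y_i$. A weighted frame has $y_i=g_i^{-1}x$ and $A_i=w_i\rho(g_i)$ with scalar weights $w_i$, so it is on-orbit.

Apart from basic facts about compact Lie groups, we need the following result.

**Theorem 2.2 (Lovász local lemma [1]).** *Consider finitely many events, each of probability at most $p$ and each mutually independent of all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability none of them occurs.*

### 2.2 Local Coordinates Around an Orbit

**Definition 2 (Type and radii).** The *type* of $x$ is $\ell(x)=\dim V^{G_x}$. Put $\ell_0=\dim V^G$ and $Z_i=\{x:\ell(x)\le i\}$, so that $Z_{\ell_0}=V^G$. For $z\notin V^G$ define

$$r(z)=\operatorname{dist}(z,Z_{\ell(z)-1}),\qquad \tau(z)=\inf_{g\notin G_z}\frac{|gz-z|}{\operatorname{dist}(g,G_z)}.$$

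These quantities are $G$-invariant, and $r(z)\le|z|$. We have $\tau(z)>0$, because $gG_z\mapsto gz$ is a smooth embedding of a compact manifold. Note also that

$$G_y\subseteq G_z\ \Longrightarrow\ \ell(y)\ge\ell(z),\quad\text{with equality only if }G_y=G_z.\tag{1}$$

Indeed, $V^{G_z}\subseteq V^{G_y}$, and equality of these spaces forces $G_z$ to fix $y$.

**Lemma 2.3 (Uniform slices).** *There is $c_0>0$ with the following property. For $z\notin V^G$, put $H=G_z$, $\tau=\tau(z)$ and*

$$S_z=\{z+v:\ v\perp\mathfrak gz,\ |v|<2c_0\tau\}.$$

*(a) There is a smooth map $\gamma_z:B(z,c_0\tau)\to G$ such that $\pi_z(y):=\gamma_z(y)^{-1}y$ lies in $S_z$. The map $\pi_z$ is $2$-Lipschitz, and for $m\ge1$,*

$$\|D^m\gamma_z\|\le C\tau^{-m},\qquad\|D^m\pi_z\|\le C\tau^{1-m}.$$

*(b) Let $y,y'\in S_z$ and $g\in G$ satisfy $|gy-y'|\le c_0\tau$. Then some $h\in H$ satisfies*

$$\tau\|g-h\|\le2|gy-y'|,\qquad|hy-y'|\le2|gy-y'|.$$

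*In particular, $gy=y'$ implies $g\in H$.*

*Proof.* Let $\mathfrak m$ be the orthogonal complement in $\mathfrak g$ of the Lie algebra of $H$. For $\xi\in\mathfrak m$ we have $\operatorname{dist}(e^{t\xi},H)=|t|\|\xi\|+o(t)$, and hence $|\xi z|\ge\tau\|\xi\|$. Thus $\xi\mapsto\xi z$ has a linear inverse $u\mapsto\xi(u)$ from $\mathfrak gz$ to $\mathfrak m$, of norm at most $1/\tau$. For $u\in\mathfrak gz$ and $v\perp\mathfrak gz$, set

$$\Psi(u+v)=e^{\xi(u)}(z+v)-z=\sum_{j\ge1}\frac{\xi(u)^{j-1}u}{j!}+e^{\xi(u)}v.$$

Then $\Psi(0)=0$ and $D\Psi(0)=I$. The series shows that each derivative of $a\mapsto\Psi(\tau a)/\tau$ is bounded on the unit ball, uniformly in $z$. Hence $D\Psi-I$ has operator norm at most $1/2$ on $B(0,c_1\tau)$, for a uniform $c_1>0$. On this ball,

$$|a-a'|\le2|\Psi(a)-\Psi(a')|.\tag{2}$$

By the inverse function theorem, $\Psi^{-1}$ is defined on $B(0,c_1\tau/2)$ and satisfies $\|D^m\Psi^{-1}\|\le C\tau^{1-m}$. Take $c_0<c_1/12$. Writing $\Psi^{-1}(y-z)=u+v$, we set $\gamma_z(y)=e^{\xi(u)}$. Then $\pi_z(y)=z+v$, which proves (a).

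For (b), write $y=z+v$ and $y'=z+v'$. The hypotheses give $|gz-z|\le5c_0\tau$, so $\operatorname{dist}(g,H)\le5c_0$. If $c_0$ is small enough in terms of $G$, the distance from $g$ to $H$ in the induced bi-invariant Riemannian metric is at most $10c_0\le1/2$. A shortest geodesic leaves $H$ orthogonally. Therefore $g=e^\xi h$ with $h\in H$, $\xi\in\mathfrak m$ and $\|\xi\|\le1/2$.

Put $u=\xi z$. The exponential series gives $|u|\le2|gz-z|\le10c_0\tau$. Since $H$ preserves $\mathfrak gz$ and its orthogonal complement,

$$gy-z=\Psi(u+hv),\qquad y'-z=\Psi(v').$$

By (2), $|u+(hv-v')|\le2|gy-y'|$. The two summands are orthogonal, so each obeys this bound. Finally, $\|g-h\|\le\|\xi\|\le|u|/\tau$. ∎

Let $x\in G\cdot B(z,c_0\tau(z))$. By Lemma 2.3, the elements $g$ with $g^{-1}x\in S_z$ form exactly one coset $gG_z$. We can therefore define the *local average*

$$R_zf(x)=\int_{G_z}\big((gh)\cdot f\big)(x)\,dh.$$

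It has three properties.

- **(R1)** $R_zf$ is equivariant on its domain, and equals $f$ there if $f$ is equivariant.
- **(R2)** On $B(g_0z,c_0\tau(z))$ we may take $g=g_0\gamma_z(g_0^{-1}x)$, and then $g^{-1}x=\pi_z(g_0^{-1}x)$. Hence $R_zf$ is $C^k$ when $f$ is.
- **(R3)** On the domain of $R_zf$ we have $\ell(x)\ge\ell(z)$. If equality holds, then $G_z$ fixes $g^{-1}x$, so $R_zf(x)$ depends on a single value of $f$.

For (R3), Lemma 2.3(b) shows that the stabilizer of $g^{-1}x$ lies in $G_z$, and (1) applies. It follows from (R3) that every $Z_i$ is closed.

We extend the notation to $z=0$ by setting $\gamma_0=I$, $\pi_0=\mathrm{id}$ and $r(0)=\tau(0)=\infty$. Then $R_0f=\int_Gg\cdot f\,dg$ is the full group average, and (R1)–(R3) hold on all of $V$.

The next lemma says that a chart is small only when a point of lower type is nearby.

**Lemma 2.4 (Size of a chart).** *For all $z\notin V^G$, we have $c_0\tau(z)\le r(z)\le C\tau(z)$.*

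*Proof.* The first inequality follows from (R3). For the second, put

$$\beta_G(z)=\inf\{|z-z'|:G_{z'}\supsetneq G_z\}.$$

By (1), $r\le\beta_G$. Writing $\tau_G$ to display the group, we prove $\beta_G\le C_G\tau_G$. The proof is by induction on $\dim G$ and then on the number of components, so we may assume the claim for every proper closed subgroup. For the trivial group there is nothing to prove.

Suppose that $\tau_G(z_j)/\beta_G(z_j)\to0$. Both functions are $G$-invariant, positively homogeneous of degree one, and unchanged by adding a vector of $V^G$. We may thus assume that $z_j\perp V^G$, $|z_j|=1$ and $z_j\to z$. Then $H=G_z$ is a proper subgroup. Since $\beta_G(z_j)\le1$, we have $\tau_G(z_j)\to0$.

For large $j$ put $y=\pi_z(z_j)$. This point lies in the orbit of $z_j$, and $G_y=H_y$. If $|gy-y|\le c_0\tau_G(z)$, Lemma 2.3(b) gives

$$\operatorname{dist}(g,G_y)\le\|g-h\|+\operatorname{dist}(h,H_y)\le2|gy-y|\left(\frac1{\tau_G(z)}+\frac1{\tau_H(y)}\right),$$

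where $\tau_H(y)=\infty$ if $y\in V^H$. For the other $g$ we use $\operatorname{dist}(g,G_y)\le2\sqrt N$. Together these bounds give

$$\tau_G(y)\ge c\min\{\tau_G(z),\tau_H(y)\}.$$

The left side tends to zero while $\tau_G(z)>0$ is fixed. Hence, for large $j$, we have $y\notin V^H$ and

$$\tau_G(y)\ge c\,\tau_H(y)\ge c'\beta_H(y)\ge c'\beta_G(y).$$

The last inequality holds because $H_{y'}\supsetneq H_y=G_y$ implies $G_{y'}\supsetneq G_y$. This contradicts the choice of $z_j$. ∎

## 3 Extending Frame Averaging to Differentiable Functions

We first treat an arbitrary compact group. We then give explicit formulas for permutation groups and describe their evaluation.

### 3.1 Constructing The Symmetrizer

The construction has three parts.

1. Cover the points of each type by tubes around orbits, with few nonzero weights at any input.
2. Expand $R_0f$ into cheap local averages and differences of local averages.
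3. Replace each difference by a formula that is exact on polynomials and vanishes on equivariant functions.

By Lemma 2.4, we can fix $0<\varepsilon\le1/20$ such that $8\varepsilon r(z)\le c_0\tau(z)$ for all $z\notin V^G$. For $\ell_0<i\le N$, choose a maximal set $\mathcal C_i$ of points of type $i$ such that distinct $z,z'\in\mathcal C_i$ satisfy

$$\operatorname{dist}(Gz,Gz')\ge\varepsilon\min\{r(z),r(z')\}.$$

We call these points *centers*. The *tube* of $z$ is $U_z=G\cdot B(z,4\varepsilon r(z))$.

**Lemma 3.1 (Sparse weights).** *Let $\ell_0<i\le N$.*

*(a) Each tube of type $i$ meets at most $C$ tubes of type $i$. For $R,t>0$, only finitely many tubes with $r(z)\ge t$ meet $B(0,R)$.*

*(b) There are smooth invariant functions $\varphi_z\ge0$, $z\in\mathcal C_i$, with compact support in $U_z$ and $\|D^m\varphi_z\|\le Cr(z)^{-m}$. At most $N+1$ of them are nonzero at any point.*

*(c) The sum $\Phi_i=\sum_{z\in\mathcal C_i}\varphi_z$ is at most $1$ and is smooth off $Z_{i-1}$. It equals $1$ on $B(y,\varepsilon r(y)/2)$ for every $y$ of type $i$.*

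*Proof.* On points of type $i$, $r$ agrees with the invariant $1$-Lipschitz function $\operatorname{dist}(\cdot,Z_{i-1})$. If $U_z$ meets $U_{z'}$, it follows that $2/3\le r(z')/r(z)\le3/2$. The orbit of each such $z'$ has a point within $10\varepsilon r(z)$ of $z$. These points are $\frac23\varepsilon r(z)$-separated, so a volume comparison bounds their number. If $U_z$ meets $B(0,R)$, then $|z|\le2R$, because $r(z)\le|z|$. Centers with $r(z)\ge t$ are $\varepsilon t$-separated. This proves (a), and shows that the tubes are locally finite off $Z_{i-1}$.

Put

$$a_z(x)=\frac{\operatorname{dist}(x,Gz)^2}{\varepsilon^2r(z)^2},$$

so that $U_z=\{a_z<16\}$. Let $x\in B(z,4\varepsilon r(z))$, and let $gz$ be a nearest point of $Gz$. Then $g^{-1}x\in S_z$. By Lemma 2.3(b), $g^{-1}x$ and $\pi_z(x)$ differ by an element of $G_z$, so $\operatorname{dist}(x,Gz)=|\pi_z(x)-z|$. Thus $a_z$ is smooth on $U_z$, with $\|D^ma_z\|\le Cr(z)^{-m}$.

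We claim that there are $\eta\in(0,1)$ and thresholds $t_z\in[5,6]$ such that

$$\#\{z\in\mathcal C_i:|a_z(x)-t_z|<\eta\}\le N\quad\text{for all }x.\tag{3}$$

We use random radii and the local lemma, as in the decomposition of doubling spaces in [8]. Choose the $t_z$ independently and uniformly. Let $\mathcal B_z$ be the event that (3) fails somewhere in $U_z$. By invariance, it then fails in $B(z,4\varepsilon r(z))$.

This ball has an $\eta r(z)$-net of at most $C\eta^{-N}$ points. Only the boundedly many $z'$ whose tubes meet $U_z$ are relevant, and their functions $a_{z'}$ are $C/r(z)$-Lipschitz on the ball. On $\mathcal B_z$, some net point $x$ has $|a_{z'}(x)-t_{z'}|\le C\eta$ for $N+1$ distinct $z'$. Therefore

$$\Pr(\mathcal B_z)\le C\eta^{-N}\eta^{N+1}=C\eta.$$

By (a), $\mathcal B_z$ shares variables with at most $C$ other events. For a sufficiently small fixed $\eta$, Theorem 2.2 shows that every finite collection of these events can be avoided. They are open subsets of the compact space $[5,6]^{\mathcal C_i}$, so all can be avoided at once. This proves (3).

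Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. Enumerate $\mathcal C_i$ and put

$$b_z=\chi\!\left(\frac{a_z-t_z}{\eta}\right),\qquad\varphi_z=b_z\prod_{z'\text{ before }z}(1-b_{z'}).$$

The derivative bounds follow from (a) and the comparability of neighboring radii. If $\varphi_z(x)\ne0$, then either $0<b_z(x)<1$, or $z$ is the first center with $b_z(x)=1$. Thus (3) gives (b).

Finally, $\Phi_i=1-\prod_z(1-b_z)$. If $y$ has type $i$, maximality gives a center $z$ with $\operatorname{dist}(y,Gz)<\varepsilon r(z)$, and then $r(y)\le2r(z)$. On $B(y,\varepsilon r(y)/2)$ we have $a_z\le4$, so $b_z=1$. This proves (c). ∎

Add the center $0$, with $\mathcal C_{\ell_0}=\{0\}$, $U_0=V$ and $\varphi_0=\Phi_{\ell_0}=1$. Define

$$F_{\ell_0}f=R_0f,\qquad F_if=(1-\Phi_i)F_{i-1}f+\sum_{z\in\mathcal C_i}\varphi_zR_zf\quad(\ell_0<i\le N).$$

Then $F_if$ is a convex combination of local averages. A center $z$ of type $l\le i$ has weight $\varphi_z\prod_{l<j\le i}(1-\Phi_j)$ in it. For centers $z,z'$ with $\ell(z)<\ell(z')$, put

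$$\psi_{z,z'}=\varphi_z\varphi_{z'}\prod_{\ell(z)<j<\ell(z')}(1-\Phi_j).$$

Summing the identities $F_{i-1}f-F_if=\sum_{z'\in\mathcal C_i}\varphi_{z'}(F_{i-1}f-R_{z'}f)$ gives

$$R_0f=F_Nf+\sum_{z,z'}\psi_{z,z'}\,(R_zf-R_{z'}f).\tag{4}$$

The sum is finite at each point. If $x$ has type $i$, then $\Phi_i(x)=1$, while $\Phi_j(x)=0$ for $j>i$ by (R3). Hence

$$F_Nf(x)=\sum_{z\in\mathcal C_{\ell(x)}}\varphi_z(x)R_zf(x).\tag{5}$$

By (R3) and Lemma 3.1(b), this takes at most $N+1$ values of $f$.

We next show that each difference in (4) is local. Fix a pair with $\psi_{z,z'}\not\equiv0$, and write $r'=r(z')$ and $B'=B(z',4\varepsilon r')$.

**Lemma 3.2 (Localization).** *We have $r(z)\ge r'$. The function $\psi_{z,z'}$ is smooth, has compact support in $U_z\cap U_{z'}$, and satisfies $\|D^m\psi_{z,z'}\|\le C(r')^{-m}$. Moreover, there are $g_0\in G$ and $o\in V$ such that $g_0^{-1}B'$ lies in the domain of $\pi_z$ and*

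$$h\,\pi_z(g_0^{-1}x)\in B(o,Cr')\qquad\text{for all }x\in B',\ h\in G_z.\tag{6}$$

*Proof.* Put $l=\ell(z)$ and $i=\ell(z')$. If a center $y\ne0$ of type less than $i$ has a tube meeting $U_{z'}$, then

$$r'\le\operatorname{dist}(z',Gy)\le4\varepsilon r'+4\varepsilon r(y),$$

so $r'\le5\varepsilon r(y)$. This gives $r(z)\ge r'$. Since $U_{z'}$ is disjoint from $Z_{i-1}$, the same inequality and Lemma 3.1 give the claims about $\psi_{z,z'}$.

By invariance, there is $x_0\in B'$ with $\psi_{z,z'}(x_0)\ne0$. Put $\delta_j=\operatorname{dist}(x_0,Z_j)$, so that $\delta_{i-1}\le2r'$. Let $l<j<i$, and let $y$ be a point of $Z_j$ nearest to $x_0$. If $y\in Z_{j-1}$, then $\delta_{j-1}=\delta_j$. Otherwise $y$ has type $j$. Since $\Phi_j(x_0)\ne1$, Lemma 3.1(c) gives $\delta_j\ge\varepsilon r(y)/2$, and so

$$\delta_{j-1}\le\delta_j+r(y)\le(1+2/\varepsilon)\delta_j.$$

Iterating, we obtain $\delta_l\le Cr'$.

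If $z=0$, take $g_0=I$ and let $o$ be the point of $V^G$ nearest to $x_0$. Then (6) follows.

If $z\ne0$, choose $g_0$ so that $x_1=g_0^{-1}x_0$ lies in $B(z,4\varepsilon r(z))$. Since $r'\le5\varepsilon r(z)$, we have $g_0^{-1}B'\subset B(z,6\varepsilon r(z))$, which lies in the domain of $\pi_z$. Let $y$ be a point of $Z_l$ nearest to $x_1$. As $z\in Z_l$, we have $y\in B(z,8\varepsilon r(z))$. By (R3), $y$ has type exactly $l$, and $o=\pi_z(y)$ is fixed by $G_z$. For $x\in B'$,

$$|\pi_z(g_0^{-1}x)-o|\le2(8\varepsilon r'+\delta_l)\le Cr'.$$

Since $G_z$ fixes $o$ and acts by isometries, (6) follows. ∎

For a set $B$, define the scaled norm

$$\|u\|_B=\max_{0\le m\le k}\ (r')^m\sup_{x\in B,\ |e|=1}|\partial_e^mu(x)|.$$

By polarization, it also controls mixed derivatives. Let $B_1$ be the ball in (6) and $B_2=B(z',8\varepsilon r')$. Let $\operatorname{osc}(f)$ be the larger of the oscillations of $D^kf$ on $B_1$ and on $B_2$. Finally, put

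$$J=2\binom{N+k}{k}\dim W.$$

**Lemma 3.3 (Polynomial replacement).** *There is a linear operator $K_{z,z'}$ with the following properties.*

*(a) $K_{z,z'}f$ is a smooth equivariant function on $U_{z'}$, determined by the values of $f$ at no more than $2(k+1)J$ fixed points.*

*(b) $K_{z,z'}f=0$ if $f$ is equivariant.*

*(c) For $f\in C^k(V,W)$,*

$$\|R_zf-R_{z'}f-K_{z,z'}f\|_{U_{z'}}\le C(r')^k\operatorname{osc}(f).$$

*Proof.* For a pair $F=(f_1,f_2)$ of $C^k$ functions, $h\in G_z$, $h'\in G_{z'}$ and $x\in B'$, put

$$\mathcal D_{h,h'}F(x)=\rho(a)f_1(a^{-1}x)-\rho(b)f_2(b^{-1}x),$$

where $a=g_0\gamma_z(g_0^{-1}x)h$ and $b=\gamma_{z'}(x)h'$. By (R2),

$$R_zf_1-R_{z'}f_2=\iint\mathcal D_{h,h'}F\,dh\,dh'\quad\text{on }B'.\tag{7}$$

Consider the seminorm $[F]=\sup_{h,h'}\|\mathcal D_{h,h'}F\|_{B'}$. We have $a^{-1}x\in B_1$ and $b^{-1}x\in B_2$. Also $\tau(z),\tau(z')\ge r'/C$, by Lemmas 2.4 and 3.2. Lemma 2.3(a) and the chain rule therefore give

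$$[F]\le C\big(\|f_1\|_{B_1}+\|f_2\|_{B_2}\big).\tag{8}$$

Let $\Lambda$ be the family of all functionals

$$F\longmapsto(r'/t)^m\,\big\langle w,\ \Delta_{te}^m\mathcal D_{h,h'}F(x)\big\rangle.$$

Here $\Delta_{te}$ is a forward difference, $0\le m\le k$, $t>0$, the vectors $e\in V$ and $w\in W$ have unit length, and $x,x+mte\in B'$. A divided difference $t^{-m}\Delta^m_{te}$ is an average of $\partial_e^m$ along a segment, and tends to $\partial_e^m$ as $t\to0$. Hence

$$[F]=\sup_{\lambda\in\Lambda}|\lambda(F)|.$$

Each $\lambda(f,f)$ uses at most $2(k+1)$ values of $f$, and it vanishes if $f$ is equivariant.

Let $E$ be the space of pairs of $W$-valued polynomials of degree at most $k$, so that $\dim E=J$. The restrictions of $\Lambda$ to $E$ form a bounded set. From this set choose a basis $\lambda_1,\dots,\lambda_{J'}$ of its span whose absolute determinant is at least half the supremum. This is the usual construction of a barycentric spanner [2]. By Cramer's rule, every $\lambda|_E$ is a combination of the $\lambda_j|_E$ with coefficients of absolute value at most $2$.

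Choose $e_j\in E$ with $\lambda_i(e_j)=\delta_{ij}$. Then $[e_j]\le2$. Define

$$\mathcal IF=\sum_{j=1}^{J'}\lambda_j(F)e_j.$$

We have $[\mathcal IF]\le2J[F]$. For $T\in E$, every $\lambda\in\Lambda$ vanishes on $T-\mathcal IT$, so $[T-\mathcal IT]=0$. It follows that

$$[F-\mathcal IF]\le(1+2J)\inf_{T\in E}[F-T].\tag{9}$$

Write $\mathcal I(f,f)=(T_1f,T_2f)$ and set

$$K_{z,z'}f=R_z(T_1f)-R_{z'}(T_2f).$$

Claims (a) and (b) follow from (R1), (R2) and the properties of the $\lambda_j$. For (c), take $T$ in (9) to be the Taylor polynomials of $f$ at the centers of $B_1$ and $B_2$. Then (7), (8) and Taylor's theorem give the estimate on $B'$. Equivariance extends it to $U_{z'}=G\cdot B'$. ∎

The symmetrizer is defined by

$$Pf=F_Nf+\sum_{z,z'}\psi_{z,z'}\,K_{z,z'}f.\tag{10}$$

**Theorem 3.4 (Polynomial cost for every compact group).** *Under the Standing Assumptions, (10) is a $C^k$-symmetrizer of cost at most*

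$$2(k+1)(N+1)^4\binom{N+k}{k}\dim W.$$

*It is continuous on $C^k(V,W)$ for locally uniform convergence of the derivatives of order at most $k$.*

*Proof.* At any point, each of at most $N+1$ types has at most $N+1$ nonzero weights. So at most $N(N+1)^3/2$ pairs contribute to (10). By (5) and Lemma 3.3(a), the cost is at most

$$N+1+N(N+1)^3(k+1)J,$$

which is at most the stated bound.

Every term of (10) is equivariant. If $f$ is equivariant, then $F_Nf=f$ and all the corrections vanish.

To prove smoothness, subtract (4) from (10):

$$Pf=R_0f-\sum_{z,z'}\mathcal E_{z,z'},\qquad\mathcal E_{z,z'}=\psi_{z,z'}\big(R_zf-R_{z'}f-K_{z,z'}f\big).$$

The function $R_0f$ is $C^k$, and so is each $\mathcal E_{z,z'}$, extended by zero. Fix $R>0$, and consider the terms whose supports meet $B(0,R)$. For these terms $r'\le2R$, and $B_1,B_2\subset B(0,CR)$. Let $\omega$ be the modulus of continuity of $D^kf$ on $B(0,CR)$. Lemmas 3.2 and 3.3 give

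$$\|D^m\mathcal E_{z,z'}\|\le C(r')^{k-m}\omega(Cr'),\qquad0\le m\le k.\tag{11}$$

For $0<t\le1$, only finitely many of these terms have $r'\ge t$, by Lemma 3.1(a) and the inequality $r(z)\ge r'$. Each point lies in the supports of at most $C$ terms. Hence any finite sum of terms with $r'<t$ has $C^k$ norm at most $C\omega(Ct)$ on $B(0,R)$. This tends to zero with $t$. The series thus converges in $C^k(B(0,R))$, and $Pf\in C^k$.

The same estimate bounds the $C^k(B(0,R))$ norm of $Pf$ by $C_R$ times the $C^k(B(0,CR))$ norm of $f$. This proves continuity. ∎

**Remark 3.5.** If $f$ is equivariant, then $Pu-f=P(u-f)$. Hence $P$ maps any dense family in $C^k(V,W)$ to a dense family of equivariant $C^k$ functions. This applies to networks with one hidden layer and a smooth nonpolynomial activation, which are dense in $C^k$ on compact sets [13].

### 3.2 An Explicit Scheme for Permutation Groups

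Theorem 3.4 bounds the number of evaluations. It gives no polynomial bound on the operator norm or on the work needed to find the evaluation points. For permutation groups we can be explicit. In this subsection $G$ is any group of $N\times N$ permutation matrices, and $\rho$ is arbitrary. We write $\Gamma$ for any quantity bounded by $C_kN^{Ck}$, where $C$ is absolute and $C_k$ depends only on $k$.

For $t\ge0$, sort the coordinates of $x$ and cut the list at every gap larger than $t$. This gives an ordered partition $p_t(x)$ of $\{1,\dots,N\}$. As $t$ decreases, these partitions form a chain of at most $N$ successive refinements.

Fix a representative $p^*$ in the $G$-orbit of each ordered partition $p$. Let $R_pf$ be the average of $g\cdot f$ over the coset $\{g\in G:gp^*=p\}$. Then $R_{gp}f=g\cdot R_pf$, and $R_pf=f$ for equivariant $f$.

For $j\ge0$ and $1\le\nu\le N^2$, put

$$r_j=2^{-j},\qquad\eta_j=\frac{r_j}{4N^2},\qquad t_{j\nu}=\frac{r_j}2+(2\nu-1)\eta_j.$$

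Fix a $C^k$ piecewise polynomial $\vartheta:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. Define

$$\theta_{j\nu}(x)=\prod_{a\ne b}\vartheta\!\left(\frac{x_a-x_b-t_{j\nu}}{\eta_j}\right),\qquad w_{j,p}(x)=\frac{\sum_{\nu:\,p_{t_{j\nu}}(x)=p}\theta_{j\nu}(x)}{\sum_\nu\theta_{j\nu}(x)}.$$

The $N^2$ intervals $(t_{j\nu}-\eta_j,t_{j\nu}+\eta_j)$ are disjoint, and there are fewer than $N^2$ differences $x_a-x_b$ with $a\ne b$. So some $\theta_{j\nu}(x)$ equals $1$, and the denominator is at least $1$. On the support of $\theta_{j\nu}$, every difference is at least $\eta_j/2$ away from $t_{j\nu}$. Thus $p_{t_{j\nu}}$ is locally constant near that support. It follows that $w_{j,p}\in C^k$, and that

$$\sum_pw_{j,p}=1,\qquad w_{j,gp}(gx)=w_{j,p}(x),\qquad|\partial^\beta w_{j,p}|\le\Gamma r_j^{-|\beta|}\quad(|\beta|\le k).\tag{12}$$

Moreover, if $x\in\operatorname{supp}w_{j,p}$, then $p=p_t(x)$ for some $t\in(r_j/2,r_j)$.

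Let $A_p$ be the linear map that averages the coordinates within each block of $p$. We use Newton interpolation around the moving origin $A_px$:

$$Q_{p,j}u(x)=\sum_{|\alpha|\le k}\binom{(x-A_px)/r_j}{\alpha}\,\Delta_{r_j}^\alpha u(A_px).$$

Here $\binom y\alpha=\prod_a\binom{y_a}{\alpha_a}$, and $\Delta_{r_j}^\alpha$ is the mixed forward difference with step $r_j$. The operator $Q_{p,j}$ reproduces polynomials of degree at most $k$, and $Q_{gp,j}(g\cdot u)=g\cdot Q_{p,j}u$. It uses the $\binom{N+k}k$ nodes

$$Y=A_px+r_j\{\alpha\in\mathbb N_0^N:|\alpha|\le k\}.$$

Define

$$Pf(x)=R_{p_0(x)}f(x)+\sum_{j\ge0}\sum_{p\ne q}w_{j,p}(x)\,w_{j+1,q}(x)\,Q_{p,j}(R_pf-R_qf)(x).\tag{13}$$

**Theorem 3.6 (Permutation groups).** *The operator (13) is a $C^k$-symmetrizer of cost at most $2N^2\binom{N+k}k$. With $\|f\|_k=\max_{|\beta|\le k}\sup_V|\partial^\beta f|$, it satisfies*

$$\|Pf\|_k\le C_kN^{Ck}\|f\|_k.$$

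*Proof.* Call $(j,p,q)$ *active* at $x$ if $p\ne q$ and $x$ lies in the supports of both $w_{j,p}$ and $w_{j+1,q}$. Then $p$ and $q$ belong to the chain of $x$, and $q$ refines $p$. Any gap that is cut in $q$ but not in $p$ lies in $(r_j/4,r_j)$. So each pair $(p,q)$ admits at most two values of $j$, and at most $N(N-1)$ triples are active.

For an active triple, the stabilizers satisfy $G_q\subseteq G_p$, and both preserve $Y$. The coset defining $R_p$ has the form $G_pg_p$, and each of its elements $g$ satisfies $g^{-1}Y=g_p^{-1}Y$. The values of $R_pf$ on $Y$ therefore need only $|Y|$ values of $f$. The same holds for $R_qf$. The first term of (13) needs one value, because the stabilizer of $p_0(x)$ fixes $x$. This proves the cost bound.

Equivariance follows from the transformation rules for $w_{j,p}$, $R_p$ and $Q_{p,j}$. If $f$ is equivariant, the first term of (13) is $f(x)$ and the others vanish.

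For smoothness, put $F_jf=\sum_pw_{j,p}R_pf$. For fixed $x$ and all large $j$, we have $F_jf(x)=R_{p_0(x)}f(x)$. Also,

$$F_jf-F_{j+1}f=\sum_{p\ne q}w_{j,p}w_{j+1,q}(R_pf-R_qf).$$

Telescoping gives

$$Pf=F_0f-\sum_{j\ge0}\sum_{p\ne q}w_{j,p}w_{j+1,q}\,(I-Q_{p,j})(R_pf-R_qf).\tag{14}$$

Fix a triple that is active at a point $x$ of a bounded set. Then $|x-A_px|_\infty\le Nr_j$, so all nodes lie within $(N+k)r_j$ of $x$ in the maximum norm. Let $\omega$ be the modulus of continuity, in this norm, of the $k$-th partial derivatives of $f$ on a sufficiently large cube centered at $0$.

Put $u=R_pf-R_qf$, and let $T$ be its Taylor polynomial of degree $k$ at $x$. The $k$-th partial derivatives of $u$ have modulus of continuity at most $2\omega$. At $x$ and at all nodes we thus have

$$|\partial^\beta(u-T)|\le\Gamma r_j^{k-|\beta|}\,\omega\big((N+k)r_j\big),\qquad|\beta|\le k.$$

Now $(I-Q_{p,j})u=(I-Q_{p,j})(u-T)$. At $x$, the derivatives of order $m\le k$ of the binomial factors in $Q_{p,j}$ are at most $\Gamma r_j^{-m}$. By (12) and the Leibniz and chain rules, the corresponding term of (14) obeys the same bound at $x$, with a larger $\Gamma$.

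At most $N^2$ triples are active at any point. Hence the series (14) converges in $C^k$ on bounded sets, and its sum has norm at most $\Gamma\|f\|_k$. Finally, $\|R_pf\|_k\le\|f\|_k$, and each point lies in the supports of at most $N$ of the $w_{0,p}$. So $F_0f$ is $C^k$ and obeys the same bound. ∎

### 3.3 Algorithm Description

We describe the evaluation of (13) for invariant functions of $n$ points in $\mathbb R^d$. Here $N=nd$, and $G=S_n$ permutes the points.

**Step 1 – Finding the representatives.** An ordered partition $p$ labels each scalar coordinate by the number of its block. Each point thus receives a list of $d$ labels. Sorting these lists lexicographically gives $p^*$ and a permutation $g_p$ with $g_pp^*=p$. The stabilizer $G_p$ permutes the points that have equal lists, and it is generated by fewer than $n$ transpositions.

**Step 2 – Computing the corrections.** For $y\in Y$, the number $R_pf(y)$ is the mean of $f(g_p^{-1}y')$ over $y'\in G_py$. These orbits are found by graph search in $Y$, using the generating transpositions. The same applies to $q$.

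**Algorithm 1 (Symmetrization of a set function)**

*Input:* $x\in(\mathbb R^d)^n$, the order $k$, and access to values of $f$. *Output:* $Pf(x)$.

1. Sort the points of $x$ lexicographically, and let $S$ be the value of $f$ there.
2. Sort the $N$ scalar coordinates. List the $j\ge0$ for which some gap lies in $(r_j/4,r_j)$.
3. For each listed $j$, compute the nonzero weights $w_{j,p}(x)$ and $w_{j+1,q}(x)$.
4. For each resulting triple with $p\ne q$, compute $R_pf-R_qf$ on $Y$ by Steps 1 and 2. Add the corresponding term of (13) to $S$.
5. Return $S$.

**Remark 3.7.** At most $2N$ scales are listed and at most $N^2$ corrections are made, however close the points are. Each correction takes $C_kN^{O(1)}|Y|$ operations. The total is $C_kN^{k+O(1)}$, counting real arithmetic, comparisons and extraction of a binary exponent at unit cost.

## 4 Extremal Examples

Both examples concern invariant functions of $n$ points: $V=(\mathbb R^d)^n$, $G=S_n$ and $W=\mathbb R$. The proofs apply $P$ only to $C^\infty$ functions. The bounds therefore hold even if the symmetrizer may assume an infinitely smooth input function.

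### 4.1 Evaluations on the Orbit

**Theorem 4.1.** *For all $n,d,k\ge1$, an on-orbit $C^k$-symmetrizer for $S_n$ has cost at least $n!$.*

The weights are allowed to be negative and unbounded.

*Proof.* Let $L\cong\mathbb R^n$ consist of the configurations on the first coordinate axis, and let $\Pi$ be the orthogonal projection onto $L$. Then $f\mapsto P(f\circ\Pi)|_L$ is an on-orbit symmetrizer of no greater cost. So we may assume $d=1$.

Combining repeated nodes, write $Pf(x)=\sum_{y\in Gx}\mu_x(y)f(y)$. Let $X_m$ be the set of $x$ with $x_1=\dots=x_m$ and no other coincidences. We show that for $x\in X_m$, $m\ge2$, and all small $t>0$,

$$|\operatorname{supp}\mu_{x+te_m}|\ge m\,|\operatorname{supp}\mu_x|.\tag{15}$$

Since $x+te_m\in X_{m-1}$ and $\mu_0(0)=1$, starting from $0\in X_n$ then gives the theorem.

Fix $y\in\operatorname{supp}\mu_x$, and let $I$ be the set of $m$ positions where $y$ has its repeated value. For small $t$, the points of the orbit of $x+te_m$ near $y$ are $y+te_a$, $a\in I$. Denote their weights by $c_a(t)$. Take a smooth function $\zeta$ that equals $1$ near $y$ and $0$ near the other points of $Gx$. Continuity of $P\zeta$ gives

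$$\sum_{a\in I}c_a(t)\to\mu_x(y)\quad\text{as }t\to0.\tag{16}$$

For $a,b\in I$, put $f(u)=\zeta(u)(u_a-u_b)$. Then $Pf$ vanishes at $x+t(e_1+\dots+e_m)$ for small $|t|$, because $f$ vanishes on the orbit of that point. Invariance of $Pf$ gives $\partial_1Pf(x)=\dots=\partial_mPf(x)$. These derivatives sum to zero, so each is zero. Consequently,

$$c_a(t)-c_b(t)=\frac{Pf(x+te_m)}t\to0.$$

With (16), this gives $c_a(t)\to\mu_x(y)/m\ne0$ for every $a\in I$, which proves (15). ∎

### 4.2 The Order of the Cost

We now allow evaluations anywhere. The following lemma adapts the maximal-rank argument of Flanders [7].

**Lemma 4.2.** *Let $A_1(v;\zeta),\dots,A_m(v;\zeta)$ be real matrices of equal size. Suppose their entries are polynomials in $v\in\mathbb R^m$ and a real parameter vector $\zeta$, homogeneous of degree two in $v$. If*

$$\operatorname{rank}\sum_{b=1}^mA_b(v_b;\zeta)\le\sigma\quad\text{for all }v_1,\dots,v_m,\zeta,$$

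*then there is an index $b$ such that $\operatorname{rank}\sum_{a=1}^mA_b(e_a;\zeta)\le3\sigma$ for all $\zeta$.*

*Proof.* Let $\sigma_b$ be the maximal rank of $\sum_{c\le b}A_c(v_c;\zeta)$ over all arguments. Then $0=\sigma_0\le\dots\le\sigma_m\le\sigma$, so $\sigma_b-\sigma_{b-1}\le\sigma/m$ for some $b$.

Maximal rank is attained outside the zero set of a nonzero polynomial. Hence, for a dense set of $\zeta$, we can choose the $v_c$ so that $A=\sum_{c<b}A_c(v_c;\zeta)$ has rank $\sigma_{b-1}$. Choose bases in the domain and range in which $A=\operatorname{diag}(I,0)$. For any matrix $B$, write $B_{22}$ for its lower right block. Taking a Schur complement gives

$$\operatorname{rank}(A+tB)\ge\operatorname{rank}A+\operatorname{rank}B_{22}\quad\text{for small }t>0.$$

For $B=A_b(e_a;\zeta)$ we have $tB=A_b(\sqrt t\,e_a;\zeta)$, so the left side is at most $\sigma_b$. Thus $\operatorname{rank}B_{22}\le\sigma/m$.

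The lower right block of $\sum_aA_b(e_a;\zeta)$ therefore has rank at most $\sigma$. The remaining rows and columns add at most $2\operatorname{rank}A\le2\sigma$. An upper bound on rank is a closed condition, so the bound extends to all $\zeta$. ∎

**Theorem 4.3.** *Let $k\ge2$, $\kappa=\lfloor k/2\rfloor$, $n\ge2\kappa$ and $m=\min\{d,\lfloor n/(2\kappa)\rfloor\}$. Every $C^k$-symmetrizer for $S_n$ on $(\mathbb R^d)^n$ has cost at least $(m/9)^\kappa$.*

*Proof.* Let $P$ have cost at most $s$. We build from $P$ a matrix-valued function of rank at most $s$. We then use its derivatives to obtain a matrix of rank at most $9^\kappa s$ that contains a large invertible block.

Choose a configuration $x^0$ with $\kappa m$ coincident pairs of points and no other coincidences. Index the pairs by $(i,b)\in[\kappa]\times[m]$, where $[m]=\{1,\dots,m\}$. The stabilizer $H$ of $x^0$ is generated by the swaps within the pairs.

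Let $\mathcal T$ be a set of representatives of $G/H$ that contains the identity. Take a smooth $H$-invariant function $\phi$ that equals $1$ near $x^0$ and whose translates by $\mathcal T$ have disjoint supports. For a polynomial $p$, put

$$f_p=\sum_{g\in\mathcal T}g\cdot(\phi p),\qquad\Lambda_x(p)=Pf_p(x).$$

Each value of $f_p$ is a multiple of one value of $p$, with the multiple and the point independent of $p$. So $\Lambda_x$ is a combination of at most $s$ point evaluations. If $p$ is $H$-invariant, then $f_p$ is $G$-invariant, and $\Lambda_x(p)=p(x)$ near $x^0$.

Let $y_{i,b}(x)\in\mathbb R^m$ consist of the first $m$ coordinates of half the difference of the points in pair $(i,b)$. For $\mathbf b,\mathbf a\in[m]^\kappa$, define

$$p_{\mathbf b,\mathbf a}=\prod_{i=1}^\kappa(y_{i,b_i})_{a_i},\qquad M(x)=\big(\Lambda_x(p_{\mathbf b,\mathbf a}\,p_{\mathbf b',\mathbf a'})\big)_{(\mathbf b,\mathbf a),(\mathbf b',\mathbf a')}.$$

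The function $M$ is $C^k$ and satisfies $M(hx)=M(x)$ for $h\in H$. Each point evaluation contributes a matrix of rank at most one, so $\operatorname{rank}M(x)\le s$.

For $v\in\mathbb R^m\subseteq\mathbb R^d$, let $\iota_{i,b}(v)\in V$ be the displacement that moves the two points of pair $(i,b)$ by $v$ and $-v$. Given vectors $v_{i,b}\in\mathbb R^m$, put $u_i=\sum_b\iota_{i,b}(v_{i,b})$ and

$$L=D^{2\kappa}M(x^0)[u_1,u_1,\dots,u_\kappa,u_\kappa].$$

This matrix is a limit of divided differences, each involving $3^\kappa$ values of $M$. Hence $\operatorname{rank}L\le3^\kappa s$.

Swapping pair $(i,b)$ negates $\iota_{i,b}$ and fixes the other displacements. In the multilinear expansion of $L$, every term that takes two different pairs from the two copies of some $u_i$ must therefore vanish. So

$$L=\sum_{\mathbf b\in[m]^\kappa}L_{\mathbf b}(v_{1,b_1},\dots,v_{\kappa,b_\kappa}),$$

where $L_{\mathbf b}$ is homogeneous of degree two in each argument. The products $p_{\mathbf b,\mathbf a}\,p_{\mathbf b,\mathbf a'}$ are $H$-invariant, so $\Lambda_x$ evaluates them exactly near $x^0$. Differentiating them shows that the diagonal block $(\mathbf b,\mathbf b)$ of $L_{\mathbf b}(v_1,\dots,v_\kappa)$ is

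$$2^\kappa\,v_1v_1^{\mathsf T}\otimes\dots\otimes v_\kappa v_\kappa^{\mathsf T}.\tag{17}$$

Apply Lemma 4.2 successively for $i=1,\dots,\kappa$, treating the vectors with larger first index as the parameter $\zeta$. We obtain $\mathbf b$ such that

$$\operatorname{rank}\sum_{\mathbf a\in[m]^\kappa}L_{\mathbf b}(e_{a_1},\dots,e_{a_\kappa})\le9^\kappa s.$$

By (17), this matrix has a block equal to $2^\kappa$ times the identity of size $m^\kappa$. Thus $m^\kappa\le9^\kappa s$. ∎

**Remark 4.4.** Let $s_k(N)$ be the least cost of an invariant $C^k$-symmetrizer, maximized over the closed subgroups of $O(N)$. Take $n=d=\lfloor\sqrt N\rfloor$, and let $S_n$ fix the remaining coordinates, which play no role in the proof above. For fixed $k\ge2$ and large $N$, Theorems 3.4 and 4.3 give

$$c_kN^{\lfloor k/2\rfloor/2}\le s_k(N)\le C_kN^{k+4}.$$

For permutation groups, Theorem 3.6 lowers the upper exponent to $k+2$. The exponent is thus determined up to a constant factor. We have not determined its exact value.

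## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 2008.

[3] G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

[4] N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024. arXiv:2402.16077.

[5] N. Dym, J. Lu and M. Mizrachi. Bi-Lipschitz ansatz for anti-symmetric functions. arXiv:2503.04263, 2025.

[6] C. Fefferman. Interpolation and extrapolation of smooth functions by linear operators. *Rev. Mat. Iberoam.* 21, 2005.

[7] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.

[8] A. Gupta, R. Krauthgamer and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. *FOCS*, 2003.

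[9] M. Hutter. On representing (anti)symmetric functions. arXiv:2007.15298, 2020.

[10] S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.

[11] D. Levin. The approximation power of moving least-squares. *Math. Comp.* 67, 1998.

[12] Y.-W. E. Lin and R. Levie. Adaptive canonicalization with application to invariant anisotropic geometric networks. arXiv:2509.24886, 2025.

[13] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.

[14] S. N. Pozdnyakov and M. Ceriotti. Smooth, exact rotational symmetrization for deep learning on point clouds. *NeurIPS*, 2023.

[15] O. Puny, M. Atzmon, H. Ben-Hamu, I. Misra, A. Grover, E. J. Smith and Y. Lipman. Frame averaging for invariant and equivariant network design. *ICLR*, 2022. arXiv:2110.03336.

[16] G. W. Schwarz. Smooth functions invariant under the action of a compact Lie group. *Topology* 14, 1975.

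[17] J. W. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.

[18] B. Sober, Y. Aizenbud and D. Levin. Approximation of functions over manifolds: a moving least-squares approach. arXiv:1711.00765, 2017.

[19] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36, 1934.

[20] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep Sets. *NeurIPS*, 2017.

[21] W. Zhou, V. F. Foit, D. W. Hogg and S. Villar. Enforcing symmetries on pre-trained ML models for physics. arXiv:2611.08992, 2026.
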